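\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N}
\newcommand{\Fb}{\overline F}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\DA}{\mathrm{DA}}

\begin{document}

\title[Equivalence of ensembles for order statistics]{Oscillations and equivalence of ensembles for order statistics of random allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the box counts obtained by conditioning $n$ independent, identically distributed, nonnegative integer variables on a value of their sum within bounded distance of its mean. The common law $F$ is only assumed to be aperiodic, with unbounded support and finite mean. Ottolini showed that in the Poisson and negative binomial cases the largest count oscillates like the unconditioned maximum, and results of Janson cover all laws of finite variance. We prove that the laws of the two maxima merge if and only if $F$ is in the domain of attraction of the normal law. Within that domain we determine how many top order statistics merge jointly in total variation; for finite variance, the $r$ largest do so exactly when $r=o(n)$. If the ratio of consecutive tail probabilities has a limit smaller than one, we also find the first correction to the law of the maximum. For $k=\lambda n+O(1)$ balls placed uniformly in $n$ boxes, the distance to the Poisson maximum is $m_n^2/k$, with $m_n\sim \ln n/\ln\ln n$, times a factor whose limit points fill the interval $[0,0.1545\ldots]$.
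\end{abstract}

\maketitle

\section{Introduction}

\subsection{Extreme value theory}
The maximum of a large integer-valued sample often has no limit law, although its distribution is easy to approximate. Let $X,X_1,X_2,\dots$ be independent and identically distributed (i.i.d.) on $\NN=\{0,1,\dots\}$, with distribution function $F$, tail $\Fb=1-F$ and unbounded support. Write $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics of $X_1,\dots,X_n$. Uniformly in $h$,
\begin{equation}\label{iid}
\PP(X_{(n)}\le h)=e^{-n\Fb(h)}+O(1/n).
\end{equation}
Anderson \cite{And} and Ottolini \cite[Theorem 1.1]{Ott} describe the resulting behaviour when
\begin{equation}\label{ratio}
\lim_{h\to\infty}\frac{\Fb(h+1)}{\Fb(h)}=\gamma\in[0,1].
\end{equation}
Let $m_n$ be the smallest $m\in\NN$ minimizing $|\ln (n\Fb(m))|$, and let $p_n=e^{-n\Fb(m_n)}$. Up to the breaking of ties, these are the sequences of \cite{Ott} for the log-linear extension of $\Fb$. If $\gamma=0$, the maximum equals $m_n$ with probability $p_n+o(1)$ and $m_n+1$ with probability $1-p_n+o(1)$. If $\gamma>0$, then $\PP(X_{(n)}\le m_n+x)=p_n^{\gamma^x}+o(1)$ for each integer $x$. For $\gamma<1$ the sequence $p_n$ oscillates. Error bounds for the number of ties in such samples were recently given by Daly \cite{Daly}.

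\subsection{Random allocations}
This paper asks when the same picture holds after conditioning on $S_n=X_1+\dots+X_n$. The following assumptions are in force throughout.
\begin{itemize}
\item $F$ has unbounded support and finite mean $\lambda$. It is aperiodic, meaning that its support lies in no progression $a+q\mathbb Z$ with $q>1$. After a translation, $\PP(X=0)>0$.
\item $(k_n)_{n\ge1}$ is a sequence of integers with $k_n=\lambda n+O(1)$.
\end{itemize}
The event $S_n=k_n$ has positive probability for large $n$ (see Section \ref{returns}). Let $(Y_1,\dots,Y_n)$ have the law of $(X_1,\dots,X_n)$ given this event. A Poisson $F$ gives the uniform multinomial allocation of $k_n$ balls to $n$ boxes, and a negative binomial $F$ gives its symmetric Dirichlet mixture. For $\lambda=1$ and $k_n=n-1$, the order statistics are those of the outdegrees of a critical Galton--Watson tree conditioned to have $n$ vertices \cite{Jan}.

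Ottolini \cite{Ott} transfers the oscillations from $X_{(n)}$ to $Y_{(n)}$ in the first two of these models. The multinomial maximum is also treated in the book \cite{KSC}, and at a stopping time by Gnedin, Janson and Malinovsky \cite{GJM}. The closest general result is due to Janson \cite[Section ``Largest degrees and boxes'']{Jan}. He proves that the laws of each fixed upper order statistic of the two samples merge whenever $F$ has finite variance, and shows that this fails for power tails of index in $(1,2)$. Kortchemski and Richier \cite{KR} find condensation for regularly varying laws of Cauchy type.

Our main theorem identifies the exact condition, with no regularity assumption on the tail. Write $F\in\DA$ if $F$ is in the domain of attraction of the normal law, that is, if $(S_n-n\lambda)/b_n\Rightarrow\mathcal N(0,1)$ for some $b_n>0$.

\begin{theorem}\label{main}
The following are equivalent.
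\begin{itemize}
\item[(a)] $\displaystyle\sup_{h\in\NN}\bigl|\PP(Y_{(n)}\le h)-e^{-n\Fb(h)}\bigr|\to0$ as $n\to\infty$.
\item[(b)] For each fixed $r$, the joint laws of the $r$ largest values and the number of ties for the maximum, in the samples $(Y_i)_{i\le n}$ and $(X_i)_{i\le n}$, are at total variation distance $o(1)$.
\item[(c)] $F\in\DA$.
\end{itemize}
\end{theorem}

\begin{remark}
In particular, the description following \eqref{ratio} holds for $Y_{(n)}$ whenever $F\in\DA$ satisfies \eqref{ratio}. The condition $F\in \DA$ is automatic if $\gamma<1$. For finite variance, the merging of fixed order statistics is Janson's result. The principal novelty in Theorem \ref{main} is the necessity of (c). It includes lacunary laws, for which there is no local limit theorem and $S_n=k_n$ may be a very atypical event. We replace local estimates by sums over $n$, so the proof uses (a) along the full sequence.
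\end{remark}

We next let the number of order statistics grow. Set
\[
\Delta_n(r)=\dtv\bigl((Y_{(n)},\dots,Y_{(n-r+1)}),\,(X_{(n)},\dots,X_{(n-r+1)})\bigr).
\]
For $h\ge0$ let $X^h$ have the law of $X$ given $X\le h$. Let $\sigma^2=\operatorname{Var}X\in(0,\infty]$, and define
\[
v(h)=F(h)\operatorname{Var}X^h,\qquad q_n(r)=\min\{h\in\NN: n\Fb(h)\le r\}.
\]
Finally put $\Psi(s)=\dtv(\mathcal N(0,1),\mathcal N(0,s))$. This function is continuous on $[0,1]$, equals $1$ at $s=0$, and vanishes only at $s=1$.

\begin{theorem}\label{many}
Let $F\in\DA$ and let $1\le r_n\le n$ be integers.
\begin{itemize}
\item[(i)] If $r_n=o(n)$, then $\Delta_n(r_n)=\Psi\bigl(v(q_n(r_n))/v(b_n)\bigr)+o(1)$.
\item[(ii)] Suppose that $\sigma^2<\infty$ and $r_n/n\to\alpha$, where $\Fb(h)<\alpha<\Fb(h-1)$ for an integer $h$ such that $X^h$ is aperiodic. Then $\Delta_n(r_n)\to\Psi(v(h)/\sigma^2)$.
\item[(iii)] $\Delta_n(r_n)\to0$ if and only if $v(q_n(r_n))\sim v(b_n)$. When $\sigma^2<\infty$, this holds if and only if $r_n=o(n)$.
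\end{itemize}
\end{theorem}

\begin{remark}
A Gaussian profile of this form was found by Diaconis and Freedman \cite{DF} for a block of coordinates chosen in advance, and we follow their use of likelihood ratios. For such a block the argument of $\Psi$ is the fraction of coordinates left unobserved. Here it is the fraction of the variance left unobserved. Thus the limit in (ii) is a step function of $\alpha$, and for infinite variance the equivalence can break down far below $r=n$ (see Section \ref{examples}).
\end{remark}

The last result gives the size of the error in the oscillating regimes, which include both allocation models of \cite{Ott}. Let $g(\theta)=\theta(1-\theta)e^{-\theta}$.

\begin{theorem}\label{rate}
Suppose that \eqref{ratio} holds with $\gamma<1$. Then
\begin{equation}\label{expansion}
\sum_{h\ge0}\Bigl|\PP(Y_{(n)}\le h)-e^{-n\Fb(h)}-\frac{m_n^2}{2n\sigma^2}\,g\bigl(n\Fb(h)\bigr)\Bigr|=O\Bigl(\frac{m_n}{n}\Bigr).
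\end{equation}
If $0<\gamma<1$, then $\Delta_n(1)\asymp(\ln n)^2/n$. If $\gamma=0$, then
\[
\Delta_n(1)=\frac{m_n^2}{2n\sigma^2}\Bigl(\bigl|g(-\ln p_n)\bigr|+o(1)\Bigr),
\]
and the set of limit points of $n\sigma^2\Delta_n(1)/m_n^2$ is $\bigl[0,\tfrac12(2+\sqrt5)e^{-(3+\sqrt5)/2}\bigr]$.
\end{theorem}

\section{The independent case}

This section collects the estimates on i.i.d.\ sums used later. Fix $A\ge\max(1,\lambda)$ with $|k_n-n\lambda|\le A$ for all $n$. The letters $c,C$ denote positive constants that may change from line to line. Let $S_n^h$ be a sum of $n$ independent copies of $X^h$, and put
\[
V(x)=\EE[X^2;X\le x],\qquad T(x)=\EE[X;X>x].
\]
We have
\begin{equation}\label{vV}
v(x)=\min_{a\in\mathbb R}\EE[(X-a)^2;X\le x]=V(x)-\lambda^2+o(1)\qquad(x\to\infty).
\end{equation}
Hence $v$ is nondecreasing, $v(x)<\sigma^2$, $v(x)\to\sigma^2$, and $v/V$ has a positive limit.

We use the following classical facts (see \cite[Section XVII.5]{Fel} and \cite[Theorem 4.2.1]{IL}). The condition $F\in\DA$ is equivalent to slow variation of $V$, and also to
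\begin{equation}\label{levy}
x^2\Fb(x)=o(V(x)).
\end{equation}
In that case $b_n$ is regularly varying of index $1/2$, it satisfies $b_n^2\sim nv(b_n)$, and Gnedenko's local limit theorem holds:
\begin{equation}\label{llt}
\sup_{j\in\mathbb Z}\Bigl|b_n\PP(S_n=j)-\varphi_1\Bigl(\frac{j-n\lambda}{b_n}\Bigr)\Bigr|\to0 .
\end{equation}
Here $\varphi_s$ is the density of $\mathcal N(0,s)$.

\subsection{Truncated sums in the normal domain}

\begin{lemma}\label{quantile}
Let $F\in\DA$. For fixed $r>0$ one has $q_n(r)=o(b_n)$ and $v(q_n(r))\sim v(b_n)$. If $1\le r_n=o(n)$, then $v(q_n(2r_n))\sim v(q_n(r_n/2))$.
\end{lemma}

\begin{proof}
All these quantiles tend to infinity. For $\varepsilon\in(0,1)$, \eqref{levy} gives $n\Fb(\varepsilon b_n)\to0$, so eventually $q_n(r)\le\varepsilon b_n$. Then
\[
0\le V(b_n)-V(q_n(r))\le \varepsilon^2b_n^2\,\frac rn+V(b_n)-V(\varepsilon b_n)=(\varepsilon^2r+o(1))\,v(b_n).
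\]
With \eqref{vV}, this proves the first assertion. For the second, set $h^-=q_n(2r_n)$ and $h^+=q_n(r_n/2)$. Since $\Fb(h^-)\le2r_n/n\le4\Fb(h^+-1)$, \eqref{levy} gives
\[
0\le V(h^+)-V(h^-)\le4(h^+)^2\,\Fb(h^+-1)=o(V(h^+)).\qedhere
\]
\end{proof}

\begin{lemma}\label{truncllt}
Let $F\in\DA$ and let $h_n=o(b_n)$ be integers with $v(h_n)/v(b_n)\to s\in[0,1]$. Assume either that $h_n\to\infty$, or that $h_n=h$ is constant and $X^h$ is aperiodic. Let $\ell_n\sim nF(h_n)$ be integers and let $\mu_n=\ell_n\EE X^{h_n}$. Then $(S^{h_n}_{\ell_n}-\mu_n)/b_n\Rightarrow\mathcal N(0,s)$. If $s>0$, then also
\[
\sup_{j\in\mathbb Z}\Bigl|b_n\PP(S^{h_n}_{\ell_n}=j)-\varphi_s\Bigl(\frac{j-\mu_n}{b_n}\Bigr)\Bigr|\to0 .
\]
\end{lemma}

\begin{proof}
The variance of the normalized sum tends to $s$, and its summands are uniformly $o(1)$. This gives the weak convergence.

Let $s>0$. Fix an integer $h_0\ge1$ such that $X^{h_0}$ is aperiodic and $h_n\ge h_0$ for large $n$. The characteristic function $\psi_n$ of $X^{h_n}$ satisfies
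\[
1-|\psi_n(t)|^2\ge\sum_{i,j\le h_n}\PP(X=i)\PP(X=j)\bigl(1-\cos t(i-j)\bigr).
\]
For $1/h_0\le|t|\le\pi$, the terms with $i,j\le h_0$ sum to at least $c$, by aperiodicity. For $0<|t|\le1/h_0$, the terms with $j=0$ sum to at least $ct^2V(\min(h_n,1/|t|))$.

Now $V(h_n)\ge cv(b_n)$ because $s>0$. Potter's bound \cite[Theorem 1.5.6]{BGT} gives $V(x)\ge c(x/b_n)v(b_n)$ for $h_0\le x\le b_n$. Therefore
\[
|\psi_n(u/b_n)|^{\ell_n}\le e^{-c|u|}\quad\text{for }1\le|u|\le b_n/h_0,
\]
while the same quantity is at most $e^{-cn}$ for $b_n/h_0\le|u|\le\pi b_n$. The local statement follows by Fourier inversion and dominated convergence.
\end{proof}

\subsection{Return probabilities for an arbitrary law}\label{returns}
Here we do not assume $F\in\DA$, and unsubscripted constants depend only on $F$ and $A$. Put
\[
u_n=\PP(S_n=k_n),\qquad u_n^h=\PP(S_n^h=k_n).
\]
There is an aperiodic law of mean $\lambda$ whose support is a finite subset of that of $F$. The local limit theorem for this auxiliary law shows that, for all large $n$,
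\begin{equation}\label{positive}
\PP(S_n=i)>0\quad\text{for every integer $i$ with }|i-n\lambda|\le A+1.
\end{equation}

For $x>0$ define
\[
\tau(x)=\EE\bigl[X\min(1,X/x)\bigr]=T(x)+\frac{V(x)}x,\qquad N(x)=\frac{x}{\tau(x)}.
\]
The inverse of $N$ is the $K$-function of Klass \cite{Kla}. The function $\tau$ is positive and decreases to $0$, the function $x\tau(x)$ is nondecreasing, and
\begin{equation}\label{dtau}
\tau(x)-\tau(y)=\int_x^y\frac{V(z)}{z^2}\,dz .
\end{equation}
Since also $x\Fb(x)\le T(x)\le\tau(x)$, for $M\ge1$ we have
\begin{equation}\label{Nprop}
MN(x)\le N(Mx)\le M^2N(x),\qquad N(x)\Fb(x)\le1 .
\end{equation}

The first bound is a quantitative form of the recurrence argument of Chung and Ornstein \cite{CO}.

\begin{lemma}\label{lower}
For all large $x$, $\ \sum_{n\le N(x)}u_n\ge c/\tau(x)$.
\end{lemma}

\begin{proof}
Let $Z_n=S_n-n\lambda$ and $x\ge1$. Splitting each summand according to whether it exceeds $x$ gives, for $n\le N(x)$,
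\[
\EE|Z_n|\le\sqrt{nV(x)}+2nT(x)\le3x .
\]
So the expected number of visits to $[-6x,6x]$ at times $0\le n\le N(x)$ is at least $N(x)/2$. Cover this interval by at most $13x$ intervals of length one. The Markov property at the first entrance into each of them yields
\[
\sum_{0\le n\le N(x)}\PP(|Z_n|\le1)\ge\frac{N(x)}{26x}=\frac1{26\tau(x)} .
\]
Fix $n_*$ for which \eqref{positive} holds. If $|Z_n|\le1$, then $k_{n+n_*}-S_n$ is within $A+1$ of $n_*\lambda$. Hence $u_{n+n_*}\ge c\,\PP(|Z_n|\le1)$. For large $x$ we have $N(x)+n_*\le N(2x)$, and always $\tau(x)\le2\tau(2x)$. This proves the claim at $2x$.
\end{proof}

\begin{lemma}\label{upper}
For all large $h$, $\ \sum_{n\ge1}u_n^h\le C/T(h)$. If in addition $T(h)\ge\delta\tau(h)$ with $\delta>0$, then for all $L\ge1$
\[
\sum_{n\ge L}u_n^h\le\frac{C}{T(h)}\exp\Bigl(-c_\delta\frac{LT(h)}{h}\Bigr),
\]
where $c_\delta>0$ depends only on $F$ and $\delta$.
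\end{lemma}

\begin{proof}
The walk $Z_n^h=S_n^h-n\lambda$ has steps distributed as $\xi=X^h-\lambda\ge-A$. For $h\ge2\lambda$, its drift is $-d$ with
\[
d=\frac{T(h)-\lambda\Fb(h)}{F(h)}\ge\frac{T(h)}2 .
\]
Let $G_R=\sum_{n=0}^R\PP(|Z_n^h|\le2A)$, and let $\nu_j$ be the first time at which $Z_n^h\le-6Aj$. Then $Z^h_{\nu_j}\in[-6Aj-A,-6Aj]$, and optional stopping gives $\EE\nu_j\le(6j+1)A/d$.

The intervals $Z^h_{\nu_j}+[-2A,2A]$, $1\le j\le J$, are disjoint. During $[\nu_j,\nu_j+R]$ the walk visits the $j$-th of them $G_R$ times on average. Thus $JG_R\le\EE\nu_J+R+1$. Letting $J\to\infty$ and then $R\to\infty$ gives $G_\infty\le12A/T(h)$. By the Markov property at the first visit to $[-A,A]$ from time $L$ on,
\[
\sum_{n\ge L}u_n^h\le\frac{12A}{T(h)}\,\PP\Bigl(\sup_{n\ge L}Z_n^h\ge-A\Bigr).
\]
This proves the first bound.

If $T(h)\ge\delta\tau(h)$, then $\EE\xi^2\le CV(h)\le ChT(h)/\delta$. Also $|\xi|\le h$. Take $\eta=a/h$, with $a\in(0,1]$ small in terms of $F$ and $\delta$. Then
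\[
\EE e^{\eta\xi}\le1-\eta d+\eta^2\EE\xi^2\le e^{-\eta T(h)/4}.
\]
The maximal inequality for the supermartingale $e^{\eta Z_n^h}$ bounds the last probability by $e^{\eta A}e^{-\eta LT(h)/4}$, as required.
\end{proof}

\section{The dependent case}

As in \cite{Ott}, the link between the two ensembles is Bayes' formula, which for the maximum reads
\begin{equation}\label{bayes}
\PP(Y_{(n)}\le h)=F(h)^n\,\frac{u_n^h}{u_n}.
\end{equation}

\subsection{The counts above a threshold}
In this subsection $F\in\DA$. If an event $E$ depends on at most $\lceil n/2\rceil$ of $X_1,\dots,X_n$, then \eqref{llt} gives the standard bound
\begin{equation}\label{half}
\PP(E\mid S_n=k_n)\le\PP(E)\,\frac{\max_j\PP(S_{\lfloor n/2\rfloor}=j)}{u_n}\le C\,\PP(E).
\end{equation}
Writing $x\vee h=\max(x,h)$, set
\[
D_n(h)=\dtv\bigl((Y_i\vee h)_{i\le n},\,(X_i\vee h)_{i\le n}\bigr).
\]

\begin{lemma}\label{threshold}
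If $h_n$ and $s$ are as in Lemma \ref{truncllt}, then $D_n(h_n)\to\Psi(s)$.
\end{lemma}

\begin{proof}
Let $\mathcal G_n$ be the $\sigma$-field generated by $(X_i\vee h_n)_{i\le n}$, and write
\[
\frac{S_n-n\lambda}{b_n}=W_n+B_n,\qquad B_n=\frac1{b_n}\sum_{i=1}^n\bigl(X_i-\EE X^{h_n}\bigr)\mathbf 1_{\{X_i\le h_n\}} .
\]
Both $W_n$ and $\ell=\#\{i\le n:X_i\le h_n\}$ are $\mathcal G_n$-measurable. With probability tending to one, $|\ell-nF(h_n)|\le n^{2/3}$. Lemma \ref{truncllt} holds uniformly over this range of $\ell$, since it holds along every sequence in it.

Given $\mathcal G_n$, the variable $b_nB_n$ is a centered sum of $\ell$ independent copies of $X^{h_n}$. Hence $\EE[e^{iuB_n}\mid\mathcal G_n]\to e^{-su^2/2}$ in probability. As $W_n+B_n\Rightarrow\mathcal N(0,1)$, it follows that $W_n\Rightarrow W$, where $W$ has law $\mathcal N(0,1-s)$.

Suppose $s>0$. By Lemma \ref{truncllt} and \eqref{llt}, the density on $\mathcal G_n$ of the conditioned law with respect to the unconditioned one is
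\[
\Lambda_n=\frac{\PP(S_n=k_n\mid\mathcal G_n)}{u_n}=s^{-1/2}e^{-W_n^2/(2s)}+o_{\PP}(1).
\]
By bounded convergence,
\[
D_n(h_n)=\EE(1-\Lambda_n)_+\to\EE\bigl(1-s^{-1/2}e^{-W^2/(2s)}\bigr)_+ .
\]
For $s=1$ the limit is $0$. For $s<1$, the function $s^{-1/2}e^{-w^2/(2s)}$ is the density of $\mathcal N(0,s(1-s))$ with respect to $\mathcal N(0,1-s)$. The limit is then $\Psi(s)$, by scaling.

Suppose $s=0$. Each half of the sum defining $B_n$ has mean zero and variance at most $nv(h_n)/b_n^2\to0$. By \eqref{half}, $B_n\to0$ in probability under the conditioned law, and so $W_n\to0$ under that law. Without conditioning, $W_n\Rightarrow\mathcal N(0,1)$. Hence $D_n(h_n)\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
The implication (b)$\Rightarrow$(a) follows from \eqref{iid}.

\begin{proof}[Proof that {\rm(c)} implies {\rm(b)}]
By Lemma \ref{quantile}, we can choose $r_n\to\infty$ so slowly that $r_n=o(n)$ and $v(q_n(r_n))\sim v(b_n)$. Put $h_n=q_n(r_n)-1$. Then $h_n\to\infty$, $h_n=o(b_n)$, and $v(h_n)\sim v(b_n)$ by slow variation. Lemma \ref{threshold} gives $D_n(h_n)\to0$.

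Since $n\Fb(h_n)>r_n$, at least $r$ of the $X_i$ exceed $h_n$ with probability tending to one. The same holds for the $Y_i$, because $D_n(h_n)\to0$. On this event the $r$ largest values and the number of ties are determined by the values above $h_n$. This proves (b).
\end{proof}

\begin{proof}[Proof that {\rm(a)} implies {\rm(c)}]
Assume (a). By \eqref{iid} and \eqref{bayes}, for each $t>0$ there is $n_0(t)$ such that
\begin{equation}\label{compare}
u_n\le2u_n^h\qquad\text{whenever } n\ge n_0(t)\text{ and }n\Fb(h)\le t .
\end{equation}
Suppose that $F\notin\DA$. If $T(x)/\tau(x)$ tended to $0$, we would have $x^2\Fb(x)\le xT(x)=o(V(x))$, which is \eqref{levy}. So there is $\delta\in(0,1/2]$ for which the set
\[
H=\{x:T(x)\ge\delta\tau(x)\}
\]
is unbounded.

\emph{Step 1: the ratio $T/\tau$ stays bounded away from zero.}
Fix $M>2$. By \eqref{Nprop}, $n\le N(Mh)$ implies $n\Fb(h)\le M^2$. Lemmas \ref{lower} and \ref{upper}, together with \eqref{compare}, give for large $h$
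\[
\frac{c}{\tau(Mh)}\le\sum_{n\le N(Mh)}u_n\le n_0(M^2)+\frac{2C}{T(h)} .
\]
Since $T(h)\to0$, there is a constant $C_1$, \emph{not depending on $M$}, such that
\begin{equation}\label{flat}
T(h)\le C_1\tau(Mh)\qquad\text{for all }h\ge h_0(M).
\end{equation}

Choose $M$ with $C_1\sqrt{2/M}<\delta$, and take $h\in H$ with $h\ge h_0(M)$. We claim that $H$ meets $[2h,Mh]$. Otherwise $V(x)/x\ge\tau(x)/2$ on that interval, so \eqref{dtau} gives $(\ln\tau)'(x)\le-1/(2x)$ almost everywhere on it. Then $\tau(Mh)\le\sqrt{2/M}\,\tau(h)$, and \eqref{flat} gives $T(h)<\delta\tau(h)$, contradicting $h\in H$.

Iterating the claim, every large $x$ has a point $y\in H\cap[x,Mx]$. Therefore
\begin{equation}\label{dominant}
T(x)\ge T(y)\ge\delta\tau(y)\ge\delta'\tau(x)\quad\text{for all large }x,\qquad\delta'=\delta/M .
\end{equation}

\emph{Step 2: there are too few returns.}
Fix $t\ge2$. In this step $c,C,C_2$ may depend on $\delta'$, but not on $t$. Put
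\[
x_j=2^j,\qquad N_j=N(x_j),\qquad h_j=\min\{h\in\NN:N_j\Fb(h)\le t\}.
\]
Then $h_j\to\infty$, and $h_j\le x_j$ by \eqref{Nprop}. For large $j$ we have $N_j\PP(X\ge h_j)>t$, while $N_j\Fb(x_j)\le1$. Hence $V(x_j)\ge(t-1)h_j^2/N_j$, that is,
\begin{equation}\label{small}
\Bigl(\frac{h_j}{x_j}\Bigr)^2\le\frac{V(x_j)}{(t-1)\,x_j\tau(x_j)} .
\end{equation}
If $n\le N_{j+1}$, then $n\le4N_j$ and so $n\Fb(h_j)\le4t$. Moreover $T(h_j)\ge T(x_j)\ge\delta'\tau(x_j)$, so that $N_jT(h_j)\ge\delta'x_j$. By \eqref{dominant}, the second bound of Lemma \ref{upper} applies at $h_j$. Combining it with \eqref{compare} and \eqref{small}, we get for $j\ge j_0(t)$
\begin{align*}
\sum_{N_j<n\le N_{j+1}}u_n&\le\frac{C}{\tau(x_j)}\,e^{-cx_j/h_j}\le\frac{C}{\tau(x_j)}\Bigl(\frac{h_j}{x_j}\Bigr)^2\\
&\le\frac{C}{t-1}\cdot\frac{V(x_j)}{x_j\tau(x_j)^2}
\le\frac{C_2}{t-1}\Bigl(\frac1{\tau(x_{j+1})}-\frac1{\tau(x_j)}\Bigr).
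\end{align*}
The last inequality uses $\tau(x_j)-\tau(x_{j+1})\ge V(x_j)/(2x_j)$, which follows from \eqref{dtau}.

Sum over $j_0\le j<J$ and apply Lemma \ref{lower}:
\[
\frac{c}{\tau(x_J)}\le\sum_{n\le N_J}u_n\le N_{j_0}+\frac{C_2}{(t-1)\tau(x_J)} .
\]
Multiplying by $\tau(x_J)$ and letting $J\to\infty$ gives $c\le C_2/(t-1)$. This is false for large $t$. Hence $F\in\DA$.
\end{proof}

\subsection{Proof of Theorem \ref{many}}

\begin{proof}
Suppose that $r_n\to\infty$, and that for some fixed $\delta>0$ the integers $h_n^\pm$ satisfy
\[
n\Fb(h_n^--1)\ge(1+\delta)r_n,\qquad n\Fb(h_n^+)\le(1-\delta)r_n
\]
for large $n$. By Chebyshev's inequality, with probability tending to one each half of the sample has at least $r_n/2$ entries $\ge h_n^-$ and fewer than $r_n/2$ entries $>h_n^+$. By \eqref{half}, this remains true after conditioning. So in both ensembles the $r_n$-th largest value lies in $[h_n^-,h_n^+]$ with probability tending to one.

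For a vector $(x_i)$ with this property, the $r_n$ largest values are those of $(x_i\vee h_n^-)$, and they determine the decreasing rearrangement of $(x_i\vee h_n^+)$. Rearranging does not change the total variation distance between two exchangeable vectors. Consequently
\begin{equation}\label{sandwich}
D_n(h_n^+)-o(1)\le\Delta_n(r_n)\le D_n(h_n^-)+o(1).
\end{equation}

(i) The preceding arguments and lemmas are valid along subsequences. We may therefore assume that $r_n$ is constant or tends to infinity, and that $v(q_n(r_n))/v(b_n)\to s$. Here $s\le1$, since $q_n(r_n)\le q_n(1/2)=o(b_n)$. If $r_n$ is constant, then $s=1$ by Lemma \ref{quantile}, and $\Delta_n(r_n)\to0$ by Theorem \ref{main}. If $r_n\to\infty$, take $h_n^-=q_n(2r_n)$ and $h_n^+=q_n(r_n/2)$. Lemma \ref{quantile} gives $v(h_n^\pm)/v(b_n)\to s$, so both sides of \eqref{sandwich} tend to $\Psi(s)$ by Lemma \ref{threshold}.

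(ii) Take $h_n^\pm=h$ in \eqref{sandwich}, and apply Lemma \ref{threshold} with $s=v(h)/\sigma^2$.

(iii) For $r_n=o(n)$ the equivalence follows from (i). If also $\sigma^2<\infty$, the condition holds, because $v(q_n(r_n))$ and $v(b_n)$ both tend to $\sigma^2$.

Now let $r_n\ge\alpha n$ along a subsequence, with $\alpha>0$. Along it $q_n(r_n)$ is bounded, so $v(q_n(r_n))/v(b_n)$ stays away from $1$. It remains to see that $\Delta_n(r_n)\not\to0$, for which we use that $\Delta_n(r)$ is nondecreasing in $r$. If $\sigma^2<\infty$, apply (ii) with a sufficiently small $\alpha'\in(0,\alpha)$ that is not a value of $\Fb$. If $\sigma^2=\infty$, choose integers $h_n\to\infty$ with $v(h_n)=o(v(b_n))$, and put $r_n'=\lceil n\Fb(h_n)\rceil=o(n)$. Then $q_n(r_n')\le h_n$, and (i) gives $\Delta_n(r_n')\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{rate}}

\begin{proof}
Write $m=m_n$ and $\theta_h=n\Fb(h)$. Since $\gamma<1$, there is $\rho\in(0,1)$ with
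\begin{equation}\label{geom}
\Fb(h+j)\le C\rho^j\,\Fb(h)\qquad(h,j\in\NN).
\end{equation}
In particular all moments of $X$ are finite and $m=O(\ln n)$. Also $m\to\infty$, and $\theta_{m+1}\le1\le\theta_{m-1}$ for large $n$. Thus $\min(\theta_h,1/\theta_h)\le C\rho^{|h-m|}$, which implies
\begin{equation}\label{summable}
\sum_{h\ge0}(1+|h-m|)^2(\theta_h+\theta_h^3)e^{-\theta_h}=O(1).
\end{equation}

By \eqref{llt}, $u_n\ge c/\sqrt n$. Hence $\PP(Y_{(n)}\le h)\le C\sqrt n\,e^{-\theta_h}$ and $\PP(Y_{(n)}>h)\le C\sqrt n\,\theta_h$. It follows that the terms with $\theta_h>3\ln n$ or $\theta_h<n^{-3}$ contribute $O(n^{-2})$ to \eqref{expansion}.

Consider one of the remaining $h$, and put $\theta=\theta_h$. All estimates below are uniform over these $h$, which tend to infinity and are $O(\ln n)$. Let $\chi$ and $\chi_h$ be the characteristic functions of $X-\lambda$ and $X^h-\lambda$. With $\theta'=\theta/F(h)=\theta(1+O(\ln n/n))$,
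\begin{equation}\label{chih}
\chi_h(t)=\chi(t)+\frac{\theta'}n\Bigl(\chi(t)-\EE\bigl[e^{it(X-\lambda)}\mid X>h\bigr]\Bigr).
\end{equation}
For $n^{-2/5}\le|t|\le\pi$, aperiodicity gives $|\chi(t)|\le1-cn^{-4/5}$. By \eqref{chih}, both $|\chi(t)|^n$ and $|\chi_h(t)|^n$ are then at most $\exp(-cn^{1/5})$.

Let $|t|\le n^{-2/5}$, so that $|t|h^2=o(1)$. By \eqref{geom},
\[
\EE[(X-\lambda)^j\mid X>h]=h^j+O(h^{j-1}),\qquad j=1,2,3.
\]
Denote the first of these moments by $a$, and write $\chi_h=\chi\cdot(1+w)$. Since $1/\chi(t)=1+O(t^2)$, \eqref{chih} gives
\[
nw=\theta'\bigl(-iat+\tfrac12h^2t^2+O(ht^2)\bigr)=O(\theta h|t|)=o(1).
\]
Expanding $(1+w)^n=1+nw+\binom n2w^2+O(|nw|^3)$, we obtain
\begin{equation}\label{taylor}
\chi_h(t)^n=\chi(t)^n\Bigl(1-i\theta'at+\tfrac12\theta(1-\theta)h^2t^2+O\bigl((\theta+\theta^3)ht^2\bigr)\Bigr).
\end{equation}

On the same range of $t$,
\[
e^{-i(k_n-n\lambda)t}\chi(t)^n=e^{-n\sigma^2t^2/2}\bigl(1+O(|t|+n|t|^3)\bigr).
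\]
Let $I_j$ be the integral of $t^j$ times this function over $|t|\le n^{-2/5}$. Then
\[
I_0\asymp n^{-1/2},\qquad \frac{I_1}{I_0}=O\Bigl(\frac1n\Bigr),\qquad\frac{I_2}{I_0}=\frac1{n\sigma^2}+O(n^{-3/2}),
\]
and the integral of $t^2|\chi(t)|^n$ over this range is $O(I_0/n)$. Fourier inversion and \eqref{taylor} now yield
\[
\frac{u_n^h}{u_n}=1+\frac{\theta(1-\theta)h^2}{2n\sigma^2}+O\Bigl(\frac{(\theta+\theta^3)h}n\Bigr).
\]
The contribution of $|t|\ge n^{-2/5}$ is absorbed in the error because $\theta\ge n^{-3}$. Since $F(h)^n=e^{-\theta}(1+O(\theta^2/n))$, \eqref{bayes} becomes
\[
\PP(Y_{(n)}\le h)=e^{-\theta}+\frac{h^2}{2n\sigma^2}\,g(\theta)+O\Bigl(\frac hn(\theta+\theta^3)e^{-\theta}\Bigr).
\]
Both $h$ and $|h^2-m^2|$ are at most $2m(1+|h-m|)^2$. Summing with \eqref{summable} proves \eqref{expansion}.

By \eqref{summable} we also have $\sum_h|F(h)^n-e^{-\theta_h}|=O(1/n)$. Taking differences in $h$ therefore gives
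\begin{equation}\label{tv}
\Delta_n(1)=\frac{m^2}{4n\sigma^2}\sum_{h\ge1}\bigl|g(\theta_h)-g(\theta_{h-1})\bigr|+O\Bigl(\frac mn\Bigr).
\end{equation}
There are two cases.
\begin{itemize}
\item Case $0<\gamma<1$. The sum in \eqref{tv} is bounded by \eqref{summable}, and it is at least $|g(\theta_{m+2})|$. Since $\gamma^3-o(1)\le\theta_{m+2}\le\gamma+o(1)$, this stays away from zero. Finally $m\sim\ln n/\ln(1/\gamma)$.

\item Case $\gamma=0$. The definition of $m$ gives $2|\ln\theta_{m\pm1}|\ge|\ln(\theta_{m\pm1}/\theta_m)|\to\infty$. Hence $\sum_{h\ne m}|g(\theta_h)|\le C(\theta_{m+1}+1/\theta_{m-1})\to0$. The sum in \eqref{tv} is thus $2|g(\theta_m)|+o(1)$, where $\theta_m=-\ln p_n$.

Given $\theta>0$, take $n=\lfloor\theta/\Fb(j)\rfloor$ with $j\to\infty$. Then eventually $m_n=j$, and $-\ln p_n\to\theta$. So the limit points of $n\sigma^2\Delta_n(1)/m^2$ fill $[0,\frac12\max_{\theta>0}|g(\theta)|]$. As $g'(\theta)=(1-3\theta+\theta^2)e^{-\theta}$, comparison of the two critical values shows that the maximum is attained at $\theta=(3+\sqrt5)/2$. It equals $(2+\sqrt5)e^{-(3+\sqrt5)/2}$.\qedhere
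\end{itemize}
\end{proof}

\section{Examples and applications}\label{examples}

\subsection{Multinomial allocations and their Dirichlet mixtures}
Let $k=\lambda n+O(1)$ balls be placed independently and uniformly in $n$ boxes, with $\lambda>0$ fixed. Here $F$ is Poisson, $\gamma=0$, $\sigma^2=\lambda$ and $m_n\sim\ln n/\ln\ln n$. Theorem \ref{rate} refines the two-point approximation of \cite{Ott} to
\[
\PP(Y_{(n)}\le m_n)=p_n-\frac{m_n^2}{2k}\,p_n\ln p_n\,(1+\ln p_n)+O\Bigl(\frac{m_n}n\Bigr).
\]
The correction term changes sign each time $p_n$ crosses $1/e$.

By Theorem \ref{many}, any $r_n=o(n)$ largest counts can be replaced jointly by their Poisson counterparts, and no positive fraction of them can. For instance, if $\lambda=1$ and $r_n/n\to\alpha\in(1-2/e,\,1-1/e)$, then $\Delta_n(r_n)\to\Psi(1/(2e))$.

For a symmetric Dirichlet mixture with fixed hyperparameter, $F$ is negative binomial and $0<\gamma<1$. The threshold is again $r_n=o(n)$, and the distance between the maxima has exact order $(\ln n)^2/n$.

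\subsection{Infinite variance}
Suppose $\PP(X=j)\sim cj^{-3}$. Then $F\in\DA$, with $v(x)\sim c\ln x$, $\ln b_n\sim\frac12\ln n$ and $q_n(r)\asymp\sqrt{n/r}$ for $1\le r=o(n)$. Theorem \ref{many} gives
\[
\Delta_n(\lfloor n^\beta\rfloor)\to\Psi(1-\beta),\qquad0\le\beta<1,
\]
and the $r_n$ largest values merge exactly when $r_n=n^{o(1)}$.

Oscillations also occur without \eqref{ratio}. Suppose that the only large values of $X$ are powers of two, with $\PP(X=2^j)=c\,\kappa^{-j}$ for large $j$, where $\kappa>2$. For $\kappa=4$ the variance is infinite but $F\in\DA$, and Theorem \ref{main} gives
\[
\PP(Y_{(n)}\le2^j)=\exp\bigl(-cn4^{-j}/3\bigr)+o(1)
\]
uniformly in $j\ge0$. For $2<\kappa<4$, condition \eqref{levy} fails. By Theorem \ref{main}, the laws of the conditioned and unconditioned maxima then do not merge, whichever sequence $k_n=\lambda n+O(1)$ is chosen.

\end{document}
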